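\documentclass{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\qed{\hspace*{\fill}{\large$\square$}}
\def\E{\mathbb E}
\let\phi\varphi
\let\le\leqslant
\let\ge\geqslant

\begin{document}

\title{The asymptotic complexity of partial sorting\\ in arbitrary populations\\
  \large\em When learning a sampled poset costs little more than checking it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To confirm a correctly guessed poset, one has to compare its covering and
critical pairs. Let $q(n)$ be their expected number among $n$ elements of an
arbitrary infinite exchangeable random poset. A version of Quicksort is shown to
learn these elements with exactly $\sum_{k=2}^n(n-k+1)q(k)/\binom k2$ comparisons
on average. Hence the optimal expected cost is always $q(n)+o(n^2)$ and has the
same upper growth exponent as $q(n)$. If $q(k)/k^\alpha$ is nondecreasing for
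$k\le n$, up to a constant factor, the algorithm is optimal within a constant
factor for $\alpha>1$ and within $O(\log n)$ for $\alpha=1$. In the latter case no
algorithm that is ignorant of the distribution has a guarantee of smaller order.
For random $d$-dimensional orders and for causal sets in a $d$-dimensional
Minkowski interval, with fixed $d\ge3$, algorithms tailored to the model need only
$(1+o(1))q(n)$ comparisons. This is $(1+o(1))\,n\ln^{d-1}n/(d-1)!$ and
$\Theta(n^{2-2/d})$, respectively.

~

\noindent
{\bf Key words:} average-case, causal set, critical pair, poset limit, Quicksort,
random order.
\end{abstract}

\section{Introduction}

A linear order can be checked with $n-1$ comparisons and found with
$O(n\log n)$. For partial orders, Heitzig \cite{H} proved that finding can be
asymptotically as cheap as checking. Every algorithm has to compare a certain set
$Q(P)$ of pairs, and for a uniformly random poset these $n^2/4+o(n^2)$ pairs account
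for almost the entire cost. His algorithm is built around the three levels that
almost all posets have \cite{KR}.

Many posets of interest look quite different, because they arise by drawing $n$
objects from some population: intervals, alternatives rated by $d$ criteria, or
events in space-time. The general bounds available for them depend on the width
$w$. Faigle and Tur\'an \cite{FT} need $O(wn\log n)$ comparisons, and Daskalakis et
al.\ \cite{DKMRV} need $O(wn+n\log n)$, which is optimal in the worst case. We know
of no earlier determination of the average cost for the populations just named.

Let us call a random partial order on $\{0,1,2,\dots\}$ a {\em population} if its
distribution is invariant under finite permutations, and write $P_n$ for its
restriction to the first $n$ elements. This includes independent sampling from any
ordered probability space, and all poset limits in the sense of Janson \cite{J}.
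Let $e(n)$ be the least expected number of comparisons with which $P_n$ can be
learned, and put $q(n):=\E|Q(P_n)|$.

We show that Heitzig's bound $e(n)\ge q(n)$ governs all populations. The cost of one
simple algorithm $\phi$ is an explicit linear function of $q(2),\dots,q(n)$
(Theorem~\ref{th:id}). It follows that $e$ and $q$ always have the same quadratic
term and the same upper growth exponent. Under a monotonicity condition on $q$,
they differ by at most a constant or a logarithmic factor (Theorem~\ref{th:pop}).
For random $d$-dimensional orders \cite{Wi} and for causal sets \cite{BLMS,BB},
$d\ge3$, two further algorithms give $e(n)\sim q(n)$ (Theorems~\ref{th:dim}
and~\ref{th:causal}). Table~\ref{tab} compares these results with the width bound.
The last section shows that neither the monotonicity condition nor the extra
factors can be dropped in general, and that no algorithm avoids the logarithm
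without knowing the population.

\begin{table}[ht]
\caption{Asymptotic numbers of comparisons ($d\ge3$). In the last two rows the
height is $O(n^{1/d})$ \cite{Wi,BB}, which gives the entries for $wn$.}\label{tab}
\begin{center}
\begin{tabular}{l|l|l|l}
population & $wn$ & algorithm $\phi$ & optimum $e(n)$\\ \hline
three levels & $\Theta(n^2)$ & $n^2/4$ & $n^2/4$\\
random intervals & $\Theta(n^2)$ & $n^2/6$ & $n^2/6$\\
$d$-dimensional & $\Omega(n^{2-1/d})$ & $\Theta(n\ln^dn)$ & $n\ln^{d-1}n/(d-1)!$\\
causal sets & $\Omega(n^{2-1/d})$ & $\Theta(n^{2-2/d})$ & $q(n)=\Theta(n^{2-2/d})$
\end{tabular}
\end{center}
\end{table}

Several ingredients are familiar from elsewhere. Asking only what cannot be
inferred is the principle of selective sampling \cite{CAL}, and $\phi$ uses its
pivots much as pruned landmark labeling does \cite{AIY}. Its analysis is a backwards
analysis in the sense of Seidel \cite{S}. Lemma~\ref{lem:occam} uses Occam's razor
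\cite{BEHW}. Disjoint unions of chains, on which our counterexamples are based, are
standard hard instances (cf.~\cite{DKMRV}).

\section{The lower bound}

The comparison $\{a,b\}$ tells whether $a<b$, $b<a$, or neither. Algorithms may be
randomized and may be designed for a given population, but they must be correct on
all posets. Only comparisons are counted, and none is repeated. We write $e_\psi(n)$
for the expected cost of the algorithm $\psi$ on $P_n$.

An ordered pair $(a,b)$ of distinct elements of a poset $P$ is {\em true} if $a<b$
and {\em false} otherwise. Put
\[ W(a,b):=\begin{cases}
 \{z:a\le z\le b\} & \text{if $(a,b)$ is true,}\\
 \{z:z\le a,\ z\not\le b\}\cup\{z:b\le z,\ a\not\le z\} & \text{if it is false.}
\end{cases} \]
This set contains $a$ and $b$. Its other elements are the {\em witnesses} of
$(a,b)$. Thus $z\notin\{a,b\}$ is a witness if and only if
\[ a<z<b,\quad\text{or}\quad z<a\text{ and }z\not<b,\quad\text{or}\quad
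   b<z\text{ and }a\not<z. \]
This can be read off from the comparisons $\{a,z\}$ and $\{b,z\}$. Each alternative
involves two ordered pairs, the {\em premises}, whose truth values imply that of
$(a,b)$.

\begin{lemma}\label{lem:nest}
If $(a',b')$ is a premise of a witness of $(a,b)$, then
$W(a',b')\subsetneq W(a,b)$.
\end{lemma}
{\em Proof.}
This is clear for the first alternative, and the third is dual to the second. So
let $z<a$ and $z\not\le b$. Every $y$ with $z\le y\le a$ has $y\not\le b$, hence
$W(z,a)\subseteq W(a,b)\setminus\{b\}$. Also, $y\le z$ implies $y<a$, and
$z\not\le y$ implies $a\not\le y$. Hence $W(z,b)\subseteq W(a,b)\setminus\{a\}$.\qed

~

Call $\{a,b\}$ {\em essential} if $(a,b)$ or $(b,a)$ has no witness, and let $Q(P)$
be the set of essential pairs. These are the covering pairs and the critical pairs,
the latter being called anti-covering in \cite{H}. The necessity in the next lemma
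is Lemma~1 of \cite{H}; see also \cite{FT,ADD}.

\begin{lemma}\label{lem:cert}
The outcomes of a set of comparisons determine $P$ if and only if the set contains
$Q(P)$. In particular, $e(n)\ge q(n)$.
\end{lemma}
{\em Proof.}
Sufficiency follows from Lemma~\ref{lem:nest} by induction on $|W(a,b)|$.
Conversely, let $(a,b)$ have no witness. If $a$ and $b$ are comparable, nothing lies
between them, and deleting their relation leaves a poset. If they are incomparable,
adding $a<b$ gives a poset. In both cases no other outcome changes.\qed

~

Every element of a poset with $n\ge2$ elements lies in an essential pair: among the
ordered pairs containing it, one with smallest $W$ has no witness. On the other hand,
an element $a$ forms at most four essential pairs with the members of a chain, namely
an upper cover, a lower cover, and one critical pair in each direction. By Dilworth's
theorem, therefore, $n/2\le|Q(P)|\le2wn$.

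\section{A simple algorithm}

The algorithm $\phi$ is listed in Figure~\ref{fig:alg}. At the start of round $j$ it
knows all pairs that involve $x_1,\dots,x_{j-1}$, so it can perform the test in
line~4. Its total running time is $O(n^3)$. On a linear order it is Quicksort.

\begin{figure}[ht]\caption{The algorithm $\phi$}\label{fig:alg}
\begin{tabbing}
~~~~~~\=1~~~~\=arrange the elements in a uniformly random sequence $x_1,\dots,x_n$\\
\>2\>{\bf for} $j$ from $1$ to $n-1$ {\bf do}~~~{\em (round $j$)}\\
\>3\>~~~~\={\bf for} $l$ from $j+1$ to $n$ {\bf do}\\
\>4\>\>~~~~\={\bf if} $(x_j,x_l)$ and $(x_l,x_j)$ both have witnesses among $x_1,\dots,x_{j-1}$\\
\>5\>\>\>~~~~\={\bf then} infer the outcome of $\{x_j,x_l\}$\\
\>6\>\>\>\>{\bf else} compare $x_j$ and $x_l$\\
\>7\>print the poset.
\end{tabbing}
\end{figure}

For a finite poset $P$, let $q_P(k)$ be the average of $|Q(P|_S)|$ over all
$k$-element subsets $S$, and put $\rho_P(k):=q_P(k)/\binom k2$. A pair that is
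essential in $P|_S$ stays so when other elements are removed, hence $\rho_P$ is
nonincreasing.

\begin{theorem}\label{th:id}
On every poset $P$ with $n\ge2$ elements, the expected number of comparisons made by
$\phi$ is
\[ \sum_{k=2}^n(n-k+1)\,\rho_P(k)\;\le\;2n\ln n\cdot\max_{2\le k\le n}\frac{q_P(k)}k. \]
\end{theorem}
{\em Proof.}
The pair $\{x_j,x_l\}$ is compared if and only if it is essential in $P|_S$, where
$S=\{x_1,\dots,x_j,x_l\}$. This is a uniformly random set of size $k=j+1$, and given
$S$, the pair is uniformly distributed among the pairs in $S$. So it is compared with
probability $\rho_P(k)$, for each of the $n-k+1$ values of $l$. The inequality follows
from $\sum_{j=1}^{n-1}(n-j)/j\le n\ln n$.\qed

~

The maximum in Theorem~\ref{th:id} is at most $2w$, and often far smaller. For a
population, exchangeability gives $\E q_{P_n}(k)=q(k)$. Putting
$\rho(k):=q(k)/\binom k2$, we get
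\begin{equation}\label{eq:main}
 q(n)\;\le\;e(n)\;\le\;e_\phi(n)\;=\;\sum_{k=2}^n(n-k+1)\,\rho(k).
\end{equation}

\begin{theorem}\label{th:pop}
The following hold for every population.
\begin{itemize}
\item[(a)] The limit $\rho:=\lim\rho(k)$ exists, and $q(n)$, $e(n)$, and $e_\phi(n)$
are all $\rho n^2/2+o(n^2)$.
\item[(b)] Fix $C\ge1$ and $\alpha\in[1,2]$. If $n$ is such that
\begin{equation}\label{eq:reg}
 q(k)/k^\alpha\le C\,q(n)/n^\alpha\qquad\text{for }2\le k\le n,
\end{equation}
then $e_\phi(n)\le\big(\frac{2C}{\alpha(\alpha-1)}+o(1)\big)q(n)$ for $\alpha>1$, and
$e_\phi(n)\le2C\,q(n)\ln n$ for $\alpha=1$.
\item[(c)] The exponent $\alpha:=\limsup\ln q(n)/\ln n$ does not change if $q$ is
replaced by $e$ or $e_\phi$. If $\alpha>1$, then
$\liminf e_\phi(n)/q(n)\le\frac2{\alpha(\alpha-1)}$. If $\alpha=1$, then
$\liminf e_\phi(n)/(q(n)\ln n)\le2$.
\end{itemize}
\end{theorem}
{\em Proof.}
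(a) follows from (\ref{eq:main}), since $\rho(k)$ is nonincreasing.

(b) By (\ref{eq:main}) and (\ref{eq:reg}),
\[ e_\phi(n)\le\frac{2C\,q(n)}{n^\alpha}\sum_{k=2}^n\frac{(n-k+1)k^{\alpha-1}}{k-1}. \]
The sum is at most $n\ln n$ for $\alpha=1$. For $\alpha>1$ it is asymptotic to
$n^\alpha\int_0^1(1-x)x^{\alpha-2}dx=n^\alpha/(\alpha(\alpha-1))$.

(c) We have $1\le\alpha\le2$. For $\beta>\alpha$, $q(k)=O(k^\beta)$ gives
$e_\phi(n)=O(n^\beta)$ by the same summation, so the exponents agree. Whenever
$q(n)/n^\beta$ is unbounded, it exceeds all its earlier values infinitely often, and
for these $n$, (b) applies with exponent $\beta$ and $C=1$. Letting $\beta$ increase to
$\alpha$ settles the case $\alpha>1$. Taking $\beta=1$ settles the case $\alpha=1$,
unless $L:=\limsup q(n)/n$ is finite. Then $L\ge\frac12$, and (\ref{eq:main}) gives
$e_\phi(n)\le(2L+o(1))n\ln n$.\qed

~

Here are two applications of (a). Put each element on one of three levels with
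probabilities $\frac14,\frac12,\frac14$, relate pairs on adjacent levels by fair coin
tosses, and put the lowest level below the highest. In the limit, exactly the pairs on
adjacent levels are essential, so $e(n)\sim n^2/4$, as for uniformly random posets.
Next, take intervals with independent uniform endpoints, where $a<b$ means that $a$
ends before $b$ begins. Two intervals are disjoint, nested, or crossing, each with
probability $\frac13$. A crossing pair is always essential, while the others almost
surely acquire witnesses in both directions. So $e(n)\sim n^2/6$.

\section{Two asymptotically optimal algorithms}

In this section the elements are independent points with distribution $\mu$ in an
ordered space $\Omega$. We identify elements with their positions, which the
algorithm does not see. Let $m(x,y)$ be the measure of the set $W(x,y)$ formed in
$\Omega$. Given $x$ and $y$, none of $k$ further points is a witness with probability
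$(1-m(x,y))^k$. Constants may depend on the dimension $d$, and $n$ is large.

\begin{lemma}\label{lem:pred}
Suppose an algorithm has predicted the outcomes of certain pairs, and that with
probability $1-O(n^{-2})$ all its predictions are right. Then it can learn $P_n$ with
at most $q(n)+U+O(1)$ further comparisons on average, where $U$ is the expected number
of unpredicted pairs that an independent run of $\phi$ on $P_n$ would compare.
\end{lemma}
{\em Proof.}
Run $\phi$, using the predictions instead of comparisons where available. If the result
is a poset $M$, compare the pairs in $Q(M)$. If all outcomes agree with $M$, then
$P_n=M$ by Lemma~\ref{lem:cert}. In every other case compare all pairs. This happens
only if some prediction was wrong.\qed

~

The {\em random $d$-dimensional order} is given by the uniform distribution on
$[0,1]^d$ with the coordinatewise order. Our algorithm finds a ruler for each axis in a
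small sample and measures all elements against these rulers.

\begin{theorem}\label{th:dim}
For the random $d$-dimensional order with fixed $d\ge2$,
\[ e(n)=q(n)+O(n\ln n)\quad\text{and}\quad
   q(n)=\frac{n\ln^{d-1}n}{(d-1)!}+O(n\ln^{d-2}n). \]
\end{theorem}
{\em Proof.}
(i) {\em Essential pairs.} If $x_i>y_i$, then $W(x,y)$ contains boxes of volumes
$(x_i-y_i)A$ and $(x_i-y_i)B$, where $A=\prod_{j\ne i}x_j$ and
$B=\prod_{j\ne i}(1-y_j)$. So $m(x,y)\ge(x_i-y_i)\sqrt{AB}$. As
$\E(AB)^{-1/2}=4^{d-1}$, a random pair is false with $m\le t$ with probability $O(t)$.
It is thus false and without a witness among $k$ points with probability $O(1/k)$.
Hence false pairs contribute $O(n)$ to $q(n)$, and they cause $O(n\ln n)$ of the
comparisons of $\phi$.

For a true pair, $m=\prod\delta_j$ with $\delta=y-x$. The expected number of covering
pairs is
\[ n(n-1)\int_{[0,1]^d}\prod_j(1-\delta_j)\,\Big(1-\prod_j\delta_j\Big)^{n-2}d\delta. \]
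A product of $d$ independent uniform variables has density $\ln^{d-1}(1/t)/(d-1)!$. So
without the first factor, the integral would be
$\big(\ln^{d-1}n/(d-1)!+O(\ln^{d-2}n)\big)/n$. That factor differs from $1$ by at most
$\sum\delta_i$, and for fixed $\delta_i$ the second factor integrates to
$O(\ln^{d-2}n/(n\delta_i))$. This proves the formula for $q(n)$.

(ii) {\em Cuts.} Put $\eta:=\ln^{-d}n$ and $\ell:=\eta^{-4d}/n$. Sort a set $S$ of
$\lceil\eta n\rceil$ elements with $\phi$, which costs $O(n)$ by (\ref{eq:main}). With
probability $1-O(n^{-2})$ the following two statements hold, and we assume them from now
on.
\begin{itemize}
\item For each point of $S$, the fractions of $S$ above and below it are within $\eta^4$
of the corresponding volumes.
\item For each $i$ and each interval $J\subseteq[0,1]$ of length $\ell/2$, there are two
points of $S$ with $i$th coordinate in $J$, one having all other coordinates below
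$\eta^4$ and one having them all above $1-\eta^4$.
\end{itemize}
The first is Hoeffding's inequality. For the second it suffices to hit $O(n)$ boxes,
each of which contains at least $\eta^{-3}/4$ points of $S$ on average.

Call $(r,s)\in S^2$ a {\em cut} if $r\not\le s$ and the fractions of $S$ above $r$ and
below $s$ are each at least $\eta/2$, with sum at least $1-\eta^3$. The corresponding
volumes $V,V'$ are then at least $\eta/3$, with sum at least $1-2\eta^3$. Choose $i$
with $r_i>s_i$. For $j\ne i$ we have
\[ 2\eta^3\ge1-V'-V\ge(1-r_i)-(1-r_i)(1-r_j)\ge Vr_j. \]
From this and its dual,
\[ r_j\le6\eta^2,\quad s_j\ge1-6\eta^2\quad(j\ne i),\qquad
   \eta/3\le s_i<r_i\le1-\eta/3. \]
So $i$ is unique. Call it the {\em axis} of the cut, and $[s_i,r_i]$ its {\em span}. By
these inequalities, two cuts $(r,s)$ and $(r',s')$ have different axes if and only if
both $r<s'$ and $r'<s$. If they have the same axis, then $r<s'$ holds exactly when the
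first span lies to the left of the second. The algorithm can therefore group the cuts by
axis, and select for each axis a largest family $(r^1,s^1),(r^2,s^2),\dots$ with disjoint
spans, numbered from left to right.

By our two assumptions, every subinterval of $[\eta,1-\eta]$ of length $\ell$ contains the
span of a cut with axis $i$. Consequently, every subinterval of length $2\ell$ contains an
endpoint of a selected span. Otherwise it would meet at most one selected span while
containing two disjoint spans, and the family could be enlarged. So every subinterval of
length $7\ell$ contains a whole selected span.

(iii) {\em Measuring.} For each element $x$ and each axis, use binary search to look for
the last $t$ with $r^t<x$ and the first $t$ with $x<s^t$. This takes $O(n\ln n)$
comparisons. If the searches have found $x<s^t$ and $r^{t'}<y$ with $t\le t'$, then
$x_i<y_i$. We predict a pair when its order in every coordinate has been established in this
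way, so all predictions are right.

For $x\in[\eta,1-\eta]^d$, the relations $r^t<x$ and $x<s^t$ depend only on the $i$th
coordinates, so the searches succeed. Hence a pair is predicted unless one of its points
lies outside this cube or $|x_i-y_i|\le7\ell$ for some $i$.

It remains to bound $U$ in Lemma~\ref{lem:pred}, and by (i) only true pairs need be
considered. A given pair is treated in round $j$ with probability at most $2/n$. So a true
pair causes a comparison with probability at most $\min\{1,2/(nm)\}$. For $T\ge2$,
\[ \int_{[0,1]^d}\min\Big\{1,\frac2{T\prod\delta_j}\Big\}\,d\delta=O\Big(\frac{\ln^dT}T\Big). \]
With $T=n$, the pairs with a point outside the cube contribute $O(\eta n\ln^dn)=O(n)$.
Rescaling $\delta_i$ and taking $T=7\ell n$, the pairs with $\delta_i\le7\ell$ contribute
$O(n(\ln\ln n)^d)$. Thus $U=O(n\ln n)$.\qed

~

Our second algorithm, $\chi$, needs no coordinates. Its parameters are an integer $k$, a
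number $\varepsilon\in(0,1)$, and a class $\mathcal C$ of posets.
\begin{enumerate}
\item Perform the first $k$ rounds of $\phi$. Call $(a,b)$ {\em open} if $W(a,b)$ contains
none of $x_1,\dots,x_k$. The open pairs, and the truth values of all other pairs, are now
known.
\item Compare each unordered pair that has an open direction, independently with
probability $\varepsilon$.
\item Choose $M\in\mathcal C$ consistent with all outcomes so far. (If there is none,
compare all pairs.)
\item Go through the open pairs by increasing size of $W(a,b)$, formed in $M$. Compare a
pair whenever its truth value does not follow from the outcomes obtained so far.
\end{enumerate}
Call $\{a,b\}$ a {\em mistake} if its outcomes in $M$ and in the unknown poset $P$ differ.

\begin{lemma}\label{lem:occam}
Let $P\in\mathcal C$. With probability at least $1-n^{-2}$ there are at most
$\varepsilon^{-1}\ln(n^2|\mathcal C|)$ mistakes. If $(a,b)$ causes a comparison in step~4,
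then $\{a,b\}\in Q(P)$, or $(a,b)$ has a witness $z$ in $P$ for which $\{a,z\}$ or $\{b,z\}$
is a mistake.
\end{lemma}
{\em Proof.}
A poset consistent with step~1 differs from $P$ only on open pairs. If it differs on $h$
unordered pairs, it survives step~2 with probability at most $e^{-\varepsilon h}$. A union
bound gives the first claim. Now let $z$ be a witness of $(a,b)$ in $P$ such that neither
$\{a,z\}$ nor $\{b,z\}$ is a mistake. Then $z$ is a witness in $M$ with the same premises. By
Lemma~\ref{lem:nest}, applied to $M$, these are settled before $(a,b)$ is reached, so no
comparison is needed.\qed

~

For $x=(x_0,\vec x)\in\mathbb R\times\mathbb R^{d-1}$, put $N(x):=x_0^2-|\vec x|^2$, and let
$x\le y$ mean $y_0-x_0\ge|\vec y-\vec x|$. A {\em causal set} will be a uniform sample from
the interval $\Omega=[0,u]$, where $u=(1,\vec0)$. This set has Euclidean diameter $1$. By
Lorentz invariance and scaling, $\mu[x,y]=N(y-x)^{d/2}$ for $x\le y$ in $\Omega$.

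\begin{lemma}\label{lem:geo}
Let $d\ge3$, and let $x,y,z$ denote points of $\Omega$.
\begin{itemize}
\item[(a)] $m(x,y)^{2/d}\ge\frac14|N(y-x)|\max\{N(x),N(u-y)\}$. If $x$ and $y$ are comparable,
then $m(x,y)^{2/d}\ge|N(y-x)|$.
\item[(b)] $\mu\{y:|N(y-x)|\le\theta\}=O(\theta)$. For $0<\theta\le v$ and $x\ne z$,
\[ \mu\{y:|N(y-x)|\le\theta,\ |N(y-z)|\le v\}=O\big(\theta\,(v/|x-z|)^{1/4}\big). \]
\item[(c)] For independent uniform $x,y$ and $0<\tau,v\le1$,
\[ \Pr\big[m(x,y)^{2/d}\le\tau,\ \min\{N(x),N(u-y)\}\le v\big]
   =O\big(\tau(v^{1/4}+\tau^{1/12})\big). \]
\end{itemize}
\end{lemma}
{\em Proof.}
(a) For comparable points, $W(x,y)$ contains the interval between them, and $N\le1$ on
$\Omega$. Let $x$ and $y$ be incomparable, with $N(x)>0$. In the plane they span, write
$x=p_1+p_2$ with $p_i\ge0$ and $N(p_i)=0$, so that $N(\lambda_1p_1+\lambda_2p_2)=
\lambda_1\lambda_2N(x)$. We may assume that $y=\lambda_1p_1+\lambda_2p_2$ with
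$0\le\lambda_1<1<\lambda_2$. For $\lambda_1<\lambda<1$ we have $\lambda p_1\not\le y$, hence
$[\lambda p_1,x]\subseteq W(x,y)$. Therefore
\[ m(x,y)^{2/d}\ge(1-\lambda_1)N(x)=|N(y-x)|/(\lambda_2-1). \]
Moreover $(\lambda_2-1)N(x)\le N(x+y)\le4$. This gives the bound with $N(x)$, and the
reflection $x\mapsto u-x$ gives that with $N(u-y)$.

(b) Write $y-x=(t,r\omega)$ with $0\le r\le1$ and $\omega\in S^{d-2}$. The first condition
confines $t$ to within $\theta/r$ of $\pm r$. Since $d\ge3$, the part of this shell over a set
of pairs $(r,\omega)$ has volume $O(\theta)$ times the $dr\,d\omega$-measure of that set. This
proves the first bound.

For the second, put $\sigma:=v/|x-z|\ge\theta$. We may assume $\sigma\le1/100$. The function
$N(y-x)-N(y-z)$ is affine in $y$, with gradient of length $2|x-z|$. So both conditions
together imply $|g\cdot(y-x)-c|\le\sigma$ for a fixed unit vector $g$ and a fixed number $c$.
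For $r\ge\sigma^{1/4}$ it follows that
\[ |r(\pm g_0+\vec g\cdot\omega)-c|\le2\sigma^{3/4}. \]
If $|\pm g_0+\vec g\cdot\omega|\ge\sigma^{1/2}$, this confines $r$ to an interval of length
$4\sigma^{1/4}$. Other directions $\omega$ exist only if $|\vec g|\ge\frac12$. They then lie
between two parallel hyperplanes at distance $O(\sigma^{1/2})$, and so have measure
$O(\sigma^{1/4})$ on the sphere. In all, $(r,\omega)$ ranges over a set of measure
$O(\sigma^{1/4})$.

(c) By reflection it suffices to treat the event with $N(x)\le v$. Put
$h:=\max\{N(x),N(u-y)\}$. By (b) and independence, $h\le\tau^{2/3}$ has probability
$O(\tau^{4/3})$. Let $b\in[\tau^{2/3},1]$ be a power of $2$, and suppose $b/2<h\le b$. Then
$x$ lies in a set of measure $O(\min\{v,b\})$, and (a) gives $|N(y-x)|\le\theta:=8\tau/b$.
Given $x$, the point $y$ lies in a set of measure $O(\theta(\theta+b)^{1/4})$. For $b=1$ this
is the first bound of (b). For $b\le\frac12$ it is the second with $z=u$, because $|x-u|$ is
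then bounded below. So this value of $b$ contributes
\[ O\big(\tau\min\{v/b,1\}\,((\tau/b)^{1/4}+b^{1/4})\big), \]
and summation over $b$ gives the claim.\qed

\begin{theorem}\label{th:causal}
For causal sets of fixed dimension $d\ge3$, $q(n)=\Theta(n^{2-2/d})$ and
\[ e(n)=\big(1+O(n^{-1/(600d)})\big)\,q(n). \]
\end{theorem}
{\em Proof.}
Lemma~\ref{lem:geo}(c) with $v=1$ gives $\Pr[m\le t]=O(t^{2/d})$, hence $\rho(k)=O(k^{-2/d})$.
Conversely, $x<y$ and $N(y-x)\le n^{-2/d}$ hold with probability $\Omega(n^{-2/d})$, and such a
pair is a covering pair with probability at least $(1-1/n)^{n-2}$. So $q(n)=\Theta(A)$, where
$A:=n^{2-2/d}$.

Put $\gamma:=1/(200d)$ and run $\chi$ with $k:=\lceil n^{1-\gamma}\rceil$,
$\varepsilon:=n^{-\gamma}$, and the class $\mathcal C$ of posets of positive probability.
Step~1 costs $O(nk^{1-2/d})$ on average, and step~2 costs $O(\varepsilon n^2k^{-2/d})$. Both are
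$O(An^{-\gamma/3})$.

By Warren's theorem \cite{Wa}, $p$ polynomials of degree at most $2$ in $\nu\le p$ variables
have at most $(8ep/\nu)^\nu$ sign patterns without zeros. The poset is determined by the signs
of all $N(a-b)$ and $a_0-b_0$, so $\ln|\mathcal C|=O(n\ln n)$.

Events of probability $O(n^{-2})$ add only $O(1)$ to the cost. We may thus assume that there
are $O(n^{1+\gamma}\ln n)$ mistakes. We may also assume that every open pair has
$m\le n^{2\gamma-1}$, since any other pair is open with probability at most $\exp(-n^\gamma)$.
So open pairs have $m^{2/d}\le\tau:=n^{2\gamma-2/d}$. Put $v:=n^{-12\gamma}$ and
$\theta:=4\tau/v$, and call $x,y$ {\em neighbours} if $|N(y-x)|\le\theta$.

Consider an inessential pair $(a,b)$ that causes a comparison in step~4. By
Lemma~\ref{lem:geo}(c), the expected number of open pairs with $N(a)\le v$ or $N(u-b)\le v$ is
$O(An^{-\gamma})$, so suppose that both values exceed $v$. Let $z$ be the witness from
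Lemma~\ref{lem:occam}. Its premises are open by Lemma~\ref{lem:nest}. Each of them is true, or
has first entry $a$, or has second entry $b$. By Lemma~\ref{lem:geo}(a), the points $a,b,z$ are
therefore mutual neighbours. So it suffices to count, over all mistakes, the common neighbours
of the two points of the mistake.

On average, $O(n^{1/2})$ pairs of points have Euclidean distance below $n^{-3/(2d)}$, and they
have $O(n^{3/2}\theta)=O(An^{14\gamma-1/2})$ common neighbours in total. For any other pair, the
number of common neighbours is binomial, and by Lemma~\ref{lem:geo}(b) its mean is
$O(\Lambda)$, where
\[ \Lambda:=n^{1-2/d-1/(8d)+18\gamma}\ge n^{1/4}. \]
By Chernoff's bound we may assume that all these numbers are $O(\Lambda)$. The mistakes among
these pairs then contribute $O(\Lambda n^{1+\gamma}\ln n)=O(An^{-\gamma})$. Hence step~4 costs at
most $q(n)+O(An^{-\gamma})$.\qed

\section{The remaining factors are necessary}

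Fix $D\ge1$ and probabilities $w_1,w_2,\dots$ with sum $1$. Each element independently chooses a
{\em block} $r$ with probability $w_r$, then uniformly one of the $2^r$ {\em classes} of that block,
and a uniform {\em label} in $[0,1]^D$. Put $x<y$ if $x$ and $y$ have the same class and the label of
$x$ is coordinatewise smaller. For $D=1$ this is a disjoint union of chains. Let
$\lambda_r:=nw_r2^{-r}$ be the expected size of a class of block $r$.

\begin{lemma}\label{lem:classes}
With constants depending only on $D$,
\[ e(n)=\Omega\Big(n\sum_{r:\lambda_r\ge1}2^rw_r\Big),\qquad
   q(n)=O\Big(n\ln^{D-1}n+\Big(\sum_r2^r\min\{\lambda_r,\lambda_r^{1/3}\}\Big)^2\Big). \]
For $D=1$, $\lambda_r^{1/3}$ may be replaced by $1$. If $1\le\lambda_r\le4$ and $n\ge16$, then
$q(n)=\Omega(4^r)$.
\end{lemma}
{\em Proof.}
Fix an element $x$, the random choices of the algorithm, and all data except the class of $x$ within
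its block $r$. Call a class of this block {\em live} if it has a member other than $x$ whose label is
comparable to that of $x$. Let $K$ be the number of live classes. Let $P^i$ be the poset in which $x$
has class $i$, and $P^0$ the one in which $x$ has a new class of its own.

For live $i$, the posets $P^i$ and $P^0$ differ, but only on pairs that join $x$ to class $i$. So the
run on $P^0$ compares $x$ with a member of every live class, and the run on $P^i$ coincides with it up
to the first such comparison for class $i$. Averaged over $i$, the element $x$ therefore takes part in
at least $(1+\dots+K)/2^r$ comparisons. If $\lambda_r\ge1$, a class has another member with probability
at least $\frac12$, and so is live with probability at least $2^{-D}$. Then $\E K^2\ge4^{r-D}$.
Summing over $r$ and $x$ and dividing by $2$ gives the first bound.

Each class is a random $D$-dimensional order, so there are $O(n\ln^{D-1}n)$ essential pairs inside
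classes on average. An essential pair between two classes joins a minimal element of one to a maximal
element of the other. A class of size $k$ has $O(k^{1/3})$ minimal elements on average, by the integral
in part (i) of the proof of Theorem~\ref{th:dim}, and it has $\min\{k,1\}$ if $D=1$. The same holds for
maximal elements. Increasing functions of the sizes of two different classes are negatively correlated,
and $\E k^{1/3}\le\min\{\lambda_r,\lambda_r^{1/3}\}$. This gives the second bound.

If $1\le\lambda_r\le4$, then with probability $\Omega(w_r^2)$ two given elements are the only members of
two classes of block $r$ and have comparable labels. They then form an essential pair, and
$n^2w_r^2\ge4^r$.\qed

\begin{theorem}\label{th:sharp}
There are populations, all of them disjoint unions of chains, with
\begin{itemize}
\item[(a)] $q(n)=\Theta(n\ln n)$ and $e(n)=\Theta(n\ln^2n)$;
\item[(b)] $q(n)=\Theta(n^\alpha)$ and $e(n)\ge c\,q(n)/(\alpha-1)$ for large $n$, where
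$\alpha\in(1,\frac43]$ is arbitrary and $c>0$ is an absolute constant;
\item[(c)] $q(n)=O(n)$ and $e(n)\ge n^{3/2-o(1)}$ along an infinite sequence of values of $n$.
\end{itemize}
\end{theorem}
{\em Proof.}
In (a) and (b), let $R$ be the largest $r$ with $\lambda_r\ge1$. For the weights chosen below,
$\lambda_R\le4$, and the terms $2^r\min\{\lambda_r,\lambda_r^{1/3}\}$ decay geometrically on both sides
of $R$. So $q(n)=\Theta(4^R)$ by Lemma~\ref{lem:classes}.

(a) Take $w_r$ proportional to $r^D2^{-r}$. Then $4^R=\Theta(n\ln^Dn)$, so
\begin{equation}\label{eq:gap}
 q(n)=\Theta(n\ln^Dn),\qquad e(n)=\Omega\Big(n\sum_{r\le R}r^D\Big)=\Omega(n\ln^{D+1}n).
\end{equation}
Now put $D=1$. The upper bound on $e(n)$ is (\ref{eq:main}).

(b) Take $D=1$ and $w_r$ proportional to $2^{-\beta r}$, where $\beta:=2/\alpha-1\in[\frac12,1)$. For
large $n$ and with absolute constants, $4^R=\Theta(n^\alpha)$ and
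$n\sum_{r\le R}2^{(1-\beta)r}=\Theta(4^R/(1-\beta))$. Finally, $1-\beta\le2(\alpha-1)$.

(c) Take $D=1$, let $w_{j!}$ be proportional to $2^{-(j-1)!}$ for $j\ge2$, and let all other weights
vanish. For $n=4^{j!}$ we have $\sum_r2^r\min\{\lambda_r,1\}=O(\sqrt n)$, while the block $r=j!$ alone
gives $e(n)=\Omega(n2^{j!-(j-1)!})$.\qed

~

There are at most $n!\,2^n$ disjoint unions of chains on $n$ elements, so the counting bound is
$O(n\ln n)$ in these examples and does not close the gaps either.

In example (a), $\phi$ is still optimal up to a constant factor. Our last result shows that under
condition (\ref{eq:reg}) with $\alpha=1$, every single algorithm must sometimes lose a logarithm against
the optimum itself. Here the population may depend on $n$.

\begin{theorem}\label{th:univ}
There are constants $c,C>0$ such that for every algorithm $\psi$ and every sufficiently large $n$, some
population satisfies (\ref{eq:reg}) with $\alpha=1$ and has $e_\psi(n)\ge c\,e(n)\ln n$.
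\end{theorem}
{\em Proof.}
Put $D:=50$ and $g:=\lfloor n^{1/5}\rfloor$. Divide $[\frac14,\frac34]$ into $g$ equal parts, and let $E$
be the union of their middle thirds. Then $E^D$ consists of $g^D\ge n^9$ {\em cells}. Define a population
$\Pi$ as follows. With probability $\frac12$, an element chooses a class with the weights used for
(\ref{eq:gap}), and a uniform label in $E^D$. Otherwise it is a {\em mark} $(j,t)$, where
$j\in\{1,\dots,D\}$ has probability proportional to $j$ and $t$ is uniform in $[0,1]$. The mark $(j,t)$ lies
below the marks $(j,t')$ with $t'>t$ and below the elements whose label has $j$th coordinate greater than
$t$.

The marks form $D$ chains, so in a sample of size $k$ they take part in $O(k)$ essential pairs. Their
relations do not depend on the classes, and no mark is a witness of $(x,y)$ if the label of $x$ is below that
of $y$. So the proof of Lemma~\ref{lem:classes} still applies. With constants independent of $n$, the
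population $\Pi$ has $q(k)=\Theta(k\ln^Dk)$ for $k\ge2$, and $e_\psi(n)=\Omega(n\ln^{D+1}n)$. Call a pair
{\em mixed} if it joins two different classes. There are $O(k\ln^{D-1}k)$ unmixed essential pairs on average,
so by the proof of Theorem~\ref{th:id}, $\phi$ compares only $O(n\ln^Dn)$ unmixed pairs.

Now let $f$ assign a class to each cell, independently and with the same weights. Let $\Pi_f$ be the
population in which the class of a labelled element is the value of $f$ on its cell. As long as the labels lie
in distinct cells, sampling from $\Pi_f$ with random $f$ is the same as sampling from $\Pi$. For $2n$ elements
this fails with probability $O(n^{-7})$. Let $F$ be a function of at most $n$ elements with values in
$[0,n^2]$. Using two independent samples for the second moment, we obtain
\[ \E_f\big(\E_{\Pi_f}F-\E_\Pi F\big)^2=O(n^{-3}). \]
By Chebyshev's inequality there is an $f$ for which $q(2),\dots,q(n)$, the cost $e_\psi(n)$, and the expected
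number of unmixed pairs compared by $\phi$ are all within $\frac12$ of their values for $\Pi$. In particular,
$\Pi_f$ satisfies (\ref{eq:reg}).

It remains to learn a sample from $\Pi_f$ with $O(n\ln^Dn)$ comparisons, knowing $f$. Compare all pairs in a set
$S$ of $\lceil\sqrt n\rceil$ elements. By Hoeffding's inequality, the following hold with probability
$1-O(n^{-2})$: the number of marks $(j,\cdot)$ in $S$ is $\Omega(\sqrt n)$ and strictly increasing in $j$, and for
all $j$ and $t$, the fraction of them below $(j,t)$ is within $n^{-0.22}=o(1/g)$ of $t$.

The minimal elements of $S$ are then $D$ marks, and an element carries a label if and only if it lies above two of
them. The chains of marks in $S$ are identified by their sizes. Binary search in these chains reveals the cell, and
hence the class, of every labelled element. So after $O(n\ln n)$ comparisons, all mixed pairs can be predicted to be
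incomparable. Lemma~\ref{lem:pred} gives $e(n)=O(n\ln^Dn)$, as required.\qed

\begin{thebibliography}{99}
\bibitem{AIY} T.~Akiba, Y.~Iwata, Y.~Yoshida, Fast exact shortest-path distance queries on large networks by pruned
landmark labeling, {\em Proc.\ SIGMOD} (2013), 349--360.
\bibitem{ADD} F.~Ansari, D.~Dutta, S.~Das, Identifiability and order-dimension limits of in-context learning on
partial orders, arXiv:2608.14004.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~K.~Warmuth, Occam's razor, {\em Inform.\ Process.\ Lett.}
24 (1987), 377--380.
\bibitem{BB} B.~Bollob\'as, G.~Brightwell, Box-spaces and random partial orders, {\em Trans.\ Amer.\ Math.\ Soc.}
324 (1991), 59--72.
\bibitem{BLMS} L.~Bombelli, J.~Lee, D.~Meyer, R.~D.~Sorkin, Space-time as a causal set, {\em Phys.\ Rev.\ Lett.} 59
(1987), 521--524.
\bibitem{CAL} D.~Cohn, L.~Atlas, R.~Ladner, Improving generalization with active learning, {\em Machine Learning} 15
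(1994), 201--221.
\bibitem{DKMRV} C.~Daskalakis, R.~M.~Karp, E.~Mossel, S.~Riesenfeld, E.~Verbin, Sorting and selection in posets,
{\em SIAM J.\ Comput.} 40 (2011), 597--622.
\bibitem{FT} U.~Faigle, Gy.~Tur\'an, Sorting and recognition problems for ordered sets, {\em SIAM J.\ Comput.} 17
(1988), 100--113.
\bibitem{H} J.~Heitzig, The asymptotic complexity of partial sorting: how to learn large posets by pairwise
comparisons, arXiv:math/0205049.
\bibitem{J} S.~Janson, Poset limits and exchangeable random posets, {\em Combinatorica} 31 (2011), 529--563.
\bibitem{KR} D.~J.~Kleitman, B.~L.~Rothschild, Asymptotic enumeration of partial orders on a finite set,
{\em Trans.\ Amer.\ Math.\ Soc.} 205 (1975), 205--220.
\bibitem{S} R.~Seidel, Backwards analysis of randomized geometric algorithms, in: {\em New Trends in Discrete and
Computational Geometry}, Springer, 1993, 37--67.
\bibitem{Wa} H.~E.~Warren, Lower bounds for approximation by nonlinear manifolds, {\em Trans.\ Amer.\ Math.\ Soc.} 133
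(1968), 167--178.
\bibitem{Wi} P.~Winkler, Random orders, {\em Order} 1 (1985), 317--331.
\end{thebibliography}

\end{document}
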